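# Slow convergence of Gibbs samplers for a decreasing density at zero

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a sample of size $n$ from a bounded decreasing density $f_0$ with finite mean, continuously differentiable near zero and with $f_0'(0)<0$. Two base measures have been advocated for estimating $f_0(0)$ with a Dirichlet process mixture of uniforms. One vanishes like $e^{-1/\theta}$ at zero, and the other is a Pareto law with a gamma distributed threshold. We prove that, with probability tending to one over the data, the standard Gibbs sampler has worst-case mixing time at least $\exp(cn^{1/12}/\log n)$ for the first and $\exp(cn^{1/9}/\log^2 n)$ for the second. The failure affects the estimate itself. From a suitable initial distribution, all draws at zero in a run of polynomial length fall below the bulk of the posterior by at least $n^{-1/4}$ and $n^{-2/9}$ respectively, up to logarithmic factors. For the Pareto mixture this holds however the latent variables are updated given the threshold. If they are drawn exactly, it holds from every fixed initial threshold. The barriers are created by sampling noise in a correctly specified, one-dimensional model.

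*MSC:* Primary 62G07; secondary 60J22, 62G20.
*Keywords:* Dirichlet process mixture, Gibbs sampler, metastability, monotone density.

## 1 Introduction

### 1.1 Setting

Let $X_1,\dots,X_n$ be independent observations with a bounded decreasing density $f_0$ on $[0,\infty)$. Such samples arise in current duration studies. For example, couples who are trying to conceive are asked how long they have been trying. Under stationarity the answers have a density proportional to $1-H_0$, where $H_0$ is the distribution function of the complete duration. Hence
$$H_0(x)=1-f_0(x)/f_0(0),$$
and an error at zero enters the whole estimated curve.

A decreasing density can be written as $\int\theta^{-1}\mathbf 1\{x\le\theta\}\,dG(\theta)$. The usual Bayesian analysis gives $G$ a Dirichlet process prior with concentration $\alpha$ and base measure $G_0$, and explores the posterior by Gibbs sampling. We ask whether the output of the sampler represents the posterior at zero.

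### 1.2 Literature overview

The maximum likelihood estimator is inconsistent at zero (Woodroofe and Sun, 1993). Modified estimators attain the rate $n^{-1/3}$ there (Kulikov and Lopuhaä, 2006). To prevent a similar inconsistency of the posterior, Salomond (2014) proposed base densities that vanish exponentially at zero.

Jongbloed, van der Meulen and Pang (2018) revised Salomond's argument and studied four base measures numerically, using Algorithm 2 of Neal (2000). Their choice (A), with density proportional to $e^{-\theta-1/\theta}$, is the one they compare with frequentist estimators. Their choice (D), a gamma mixture of Pareto laws, is the one they recommend. Their empirical rates and credible intervals are computed from the sampler, whose speed of convergence they leave unexamined.

For other mixtures, Tosh and Dasgupta (2014) constructed data sets on which a Gibbs sampler for Gaussian mixtures is exponentially slow. Mou et al. (2019) proved polynomial mixing of a tailored sampler for a tempered two-component model. Ascolani, Manildo and Zanella (2025) identified a diffusive time scale of $n^2$ updates for finite mixtures in the prior case. Franzolini and Gaffi (2026) bounded the cost of Dirichlet process slice samplers. Outside mixture models, slow convergence has been traced to small steps (Johndrow et al., 2019) and to high-dimensional free energy barriers (Bandeira et al., 2023). We know of no earlier superpolynomial lower bound for a Dirichlet process mixture on typical data from a fixed, smooth univariate density.

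### 1.3 Approach

Both (A) and (D) push the smallest atom of the mixture out to a location of order $h\gg n^{-1/3}$. The density has a jump of order $h$ there. Moving this atom by $r$ therefore changes the log posterior by a noise term of order $h\sqrt{nr}$. At distance $d$ from the mode, the restoring drift over the same distance is only of order $nhdr$. For $r\approx1/(nd^2)$ the noise wins and creates barriers of height $h/d$.

This competition is familiar from cube root asymptotics (Kim and Pollard, 1990), and its dynamical effect from random walks in random environments (Kesten, Kozlov and Spitzer, 1975; Sinai, 1982). The difficulty here is that the drift depends on all the other atoms. We control it without computing it, through a convexity inequality for the marginal posterior. We work with the ordered latent variables, a variant of the S-path representation of Dykstra and Laud (1981), Brunner and Lo (1989) and Ho (2006).

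### 1.4 Contributions

Throughout, $f_0$ has finite mean and is continuously differentiable near zero, with $f_0'(0)<0$. For every $d$ between $n^{-1/3}\log n$ and $h/(\log n)^8$, we show that the sampler can remain at distance of order $d$ or more from the posterior at zero for $\exp(ch/d)$ steps.

- For a fixed smooth base density that vanishes like $\exp(-\theta^{-\gamma})$, this holds with $h=n^{-1/(3+\gamma)}$. It covers a class of samplers containing Neal's Algorithm 2, started from a suitable distribution.
- For the Pareto mixture it holds with $h=n^{-2/9}/\log n$, from a suitable initial distribution and for *any* invariant update of the latent variables given the threshold.
- If that update is an exact draw, the conclusion holds from every fixed initial threshold.

Thus, over this range, the Monte Carlo error decreases no faster than the reciprocal of the *logarithm* of the run length. In polynomial time it exceeds the frequentist rate $n^{-1/3}$ by a power of $n$. We prove lower bounds only.

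### 1.5 Outline

Section 2 describes the samplers. Sections 3 and 4 treat the two kinds of base measure, and Section 5 discusses the scope of the results. The appendices prove the technical lemmas.

### 1.6 Frequently used notation

Put $\ell=\log n$. The ordered observations are $x_1\le\dots\le x_n$, and $F_0$ is their true distribution function. We write
$$N(s)=\#\{i:x_i\le s\},\qquad D(s)=N(s)-nF_0(s).$$
Positive constants $c,C$, and those implied by $\lesssim$ and $\asymp$, depend only on $f_0$ and the prior. They may change from line to line. The posterior is denoted by $\Pi$. Probabilities concerning a sampler are conditional on the data, and their limits are limits in probability under $f_0$.

## 2 Gibbs samplers for the mixture model

Let $\theta_i$ be the latent endpoint belonging to $x_i$. For a finite atomless measure $\mu$ on $(0,\infty)$, define
$$
\Pi_\mu(d\theta)=\frac1{Z_\mu}\prod_{i=1}^n\frac{\mathbf 1\{\theta_i\ge x_i\}}{\theta_i}\Big(\mu+\sum_{k<i}\delta_{\theta_k}\Big)(d\theta_i).\tag{2.1}
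$$
The posterior under a fixed base measure is $\Pi=\Pi_{\alpha G_0}$.

Ties among the $\theta_i$ partition the indices into clusters, and we call the distinct values atoms. Let $t_1\le\dots\le t_n$ be the ordered $\theta_i$, and let $K$ be the number of atoms. The smallest atom is $T=t_1$, its multiplicity is $M$, and the next atom is $T_2$. Following Jongbloed et al. (2018), the draw of the density at zero is
$$Y=\frac1n\sum_{i=1}^n\frac1{\theta_i}.$$

A *local step* is a $\Pi$-invariant Markov kernel of one of three types.

1. It changes at most $n^{1/3}$ of the $\theta_i$.
2. It leaves the partition unchanged.
3. It draws an auxiliary variable $\xi$ given $\theta$ and then redraws $\theta$ given $\xi$, where the $\theta_i$ are conditionally independent given $\xi$.

A sweep of Neal's Algorithm 2 consists of $n$ steps of type 1 and one of type 2. The atoms may be updated exactly or by Metropolis–Hastings. Alternating between $G$ and $\theta$ is a step of type 3. Sequences of steps are always chosen independently of the state.

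## 3 Slow convergence under a fixed base measure

**Assumption 3.1.** The density $f_0$ is bounded and decreasing, and has finite mean. It is continuously differentiable on some interval $[0,x_0]$, and $f_0'(0)<0$.

**Assumption 3.2.** The base measure has a positive density $g_0$ on $(0,\infty)$. On some interval $(0,\theta_0]$ the function $V=-\log g_0$ is positive and twice continuously differentiable, with
$$-\theta V'(\theta)\asymp V(\theta),\qquad \theta^2|V''(\theta)|\lesssim V(\theta).$$

Define $h=h_n$ by $nh^3=V(h)$. Then $n^{-1/3+c}\le h\le n^{-c}$ for large $n$. Choice (A) satisfies Assumption 3.2 with $h\sim n^{-1/4}$, and inverse gamma base measures satisfy it with $h\asymp n^{-1/4}$.

**Theorem 3.3.** *Under Assumptions 3.1 and 3.2 there is a $c>0$ with the following property. Let $d=d_n$ be any deterministic sequence with*
$$n^{-1/3}\log n\le d\le h/(\log n)^8,\tag{3.1}$$
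*and put $L=\exp(ch/d)$. There are data-dependent numbers $b$ and $y$ such that:*

*(i) $\Pi(T\le b,\ Y\ge y+cd)\to1$.*

*(ii) For any sequence of local steps started from $\Pi(\cdot\mid T>b)$, the probability that $T>b$ and $Y\le y$ at all times up to $L$ tends to one.*

In particular, the total variation distance from the posterior tends to one at all these times. Every quantile interval for $Y$ computed from the run lies at least $cd$ below the posterior's equal-tailed interval of any fixed level.

We prepare the proof with several lemmas. Shrink $x_0$ so that $f_0\asymp1$ and $-f_0'\asymp1$ on $[0,x_0]$. With probability tending to one,
$$
n^{-2}\le x_1,\quad x_n\le n^2,\quad |D(s')-D(s)|\le C\big(\sqrt{n|s'-s|\ell}+\ell\big)\ \text{ for all }s,s'\ge0.\tag{3.2}
$$
The last bound follows from Bernstein's inequality and a union bound over a grid of quantiles. We work on this event, with $n$ large. All measures $\mu$ below have total mass bounded by a constant.

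### 3.1 The ordered latent variables

Set
$$
w_j(s)=\frac{(N(s)-j+1)_+}{s},\qquad w(t)=\prod_{j=1}^nw_j(t_j),\qquad W_k(s)=\prod_{j=1}^kw_j(s).
$$
Let $\rho_k$ be the measure on ordered $k$-vectors that gives weight $\prod_i\mu(du_i)/k_i$ to distinct values $u_1<u_2<\cdots$ with multiplicities $k_1,k_2,\dots$. The next three lemmas are proved in Appendix A.

**Lemma 3.4.** *Under $\Pi_\mu$ the ordered vector $t$ has law $w(t)\rho_n(dt)/Z_\mu$.*

**Lemma 3.5.** *Let $\mathcal A,\mathcal A'$ be sets of ordered vectors and $J$ an interval with $\mu(J)>0$. Suppose that, for $t\in\mathcal A$ with $w(t)>0$ and $z\in J$, replacing a measurably chosen block of consecutive coordinates by $z$ gives $t^z\in\mathcal A'$ with $w(t^z)\ge e^\gamma w(t)$. The block may be empty. Then*
$$\Pi_\mu(\mathcal A)\le n^Ce^{-\gamma}\,\Pi_\mu(\mathcal A')/\mu(J).$$
*If the block always contains the first cluster and $t_1\le s$ on $\mathcal A$, the right side may be multiplied by $\mu(0,s]$.*

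Define
$$m(s)=1+N(s)-nsf_0(s),\qquad s_n=n^{-1/3}\ell^2,$$
and fix a sufficiently small constant $x_*\le\min(x_0/2,1)$. By (3.2), on $[s_n,x_*]$ we have $m(s)\asymp ns^2$, $N(s)\asymp ns$ and $m(s)\le N(s)/2$.

**Lemma 3.6.** *Let $s\in[s_n,x_*]$ and $w(t)>0$.*

*(a) If $(j-m(s))(t_j-s)\le0$ for all $j$ in a set $S$, then $\prod_{j\in S}w_j(t_j)\le e^{C\ell^2}\prod_{j\in S}w_j(s)$.*

*(b) Let $0<\delta\le s$ and $k\ge2$. Suppose that $t_j\ge s+\delta$ for some $j\le m(s)-k$, or that $t_j\le s-\delta$ for some $j\ge m(s)+k$. Then one block can be replaced by $s$, preserving the order, so that $w$ is multiplied by at least*
$$\exp\{ck^2\delta/(ns^2)-C\ell^2\}.$$

*(c) $w(t\vee s)\ge e^{-C(ns^3+\ell^2)}w(t)$, where the maximum is coordinatewise.*

*(d) If $s\le n^{-c}$ and $k\asymp ns^2$ is an integer, there are $\lambda\in\mathbb R$ and $\sigma\asymp s$ such that, for $s/2\le s'\le2s$,*
$$
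\log\frac{W_k(s')}{W_k(s)}=\lambda\log\frac{s'}s+\sigma\{D(s')-D(s)\}+O\big(ns(s'-s)^2+\ell\big).
$$

### 3.2 Barriers

The next lemma is the central step. It needs only a one-sided inequality, in which the slope $\lambda_s$ is unknown.

Let $d$ be deterministic with $n^{-1/3}\ell\le d\le n^{-c}$. For a small constant $\varepsilon>0$, put
$$r=\varepsilon^2/(nd^2),\qquad \eta=r/\ell^2.$$

**Lemma 3.7.** *With probability tending to one the following holds. Let $d\ell^3\le v\le n^{-c}$ and $B=v/d$. Let $p$ be a positive function on $U=[v-d,v+d]$ with $\int_Up\le1$ and $p(v)\ge1$. Suppose that for every $s\in U$ there are $\lambda_s\in\mathbb R$ and $\sigma_s\asymp v$ such that, for all $s'\in U$,*
$$
\log\frac{p(s')}{p(s)}\ge\lambda_s\log\frac{s'}s+\sigma_s\{D(s')-D(s)\}-C\{nv(s'-s)^2+\ell^2\}.\tag{3.3}
$$
*If $\varepsilon$ is small enough in terms of these constants, there is a $b\in[v+d/4,v+d/2]$ such that $I=(b,b+\eta]$ and $I'=I+r$ satisfy*
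$$
\inf_{I'}p\ge e^{cB}\sup_Ip,\qquad \inf_{I'}p\ge e^{-Cnvd^2}.\tag{3.4}
$$

*Proof.* Call a grid interval $(ir,(i+1)r]\subset[0,x_0]$ *full* if $D$ increases over it by at least $\sqrt{nr}$. Under a Poisson process with intensity $nf_0$, these events are independent. Their probabilities are bounded below, because $nr\to\infty$. Conditioning on there being $n$ points multiplies probabilities by at most $e\sqrt n$. So, with probability tending to one, every run of $\lceil\ell^2\rceil$ grid intervals contains a full one. As $d/r\ge\ell^3$, there is a full interval $(b,b+r]$ with $b\in[v+d/4,v+d/2]$.

By (3.2) and $nd^3\ge\ell^3$, the last two terms of (3.3) are $O(nvd^2)$ throughout $U$. Suppose that $s\in[v,v+d]$ satisfies $\log p(s)\ge-Cnvd^2$. If $\lambda_s<0$, integrating the resulting lower bound for $p(s')$ over $[v-d,v-d/2]$ gives
$$1\ge\tfrac d2\exp\{c|\lambda_s|d/v-C'nvd^2\}.$$
In either case,
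$$\lambda_s\ge-C''nv^2d.\tag{3.5}$$

This applies first at $s=v$. Then (3.3) gives $\log p\ge-Cnvd^2$ on all of $[v,v+d]$. This proves the second part of (3.4), and it shows that (3.5) holds on this whole interval.

For $s\in I$ and $s'\in I'$, fullness and (3.2) give $D(s')-D(s)\ge\sqrt{nr}/2$. Therefore
$$
\log\frac{p(s')}{p(s)}\ge-Cnvdr+cv\sqrt{nr}-C(nvr^2+\ell^2)=(c\varepsilon-C\varepsilon^2-o(1))B.
$$
Choose $\varepsilon$ small. ∎

A barrier for the smallest atom separates the values of $Y$. The following lemma is proved in Appendix C.

**Lemma 3.8.** *With $v,d,B,b$ as in Lemma 3.7, let $q=\lceil B/d\rceil$. There is a number $y$, not depending on $\mu$, such that:*

*(a) If $\mu$ is concentrated on $[b,\infty)$, then $\Pi_\mu(Y>y)\le e^{-cB}$.*

*(b) If $\int\theta^{-1}d\mu\lesssim\ell^2/v$, then*
$$\Pi_\mu\big(Y<y+cd,\ t_1\ge v/\ell^2,\ t_{q+1}\le v+d/8\big)\le e^{-cB}.$$

Note that $q=o(nv^2)$.

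### 3.3 Proof of the theorem

We need to know where the first cluster lies. The proof is in Appendix B.

**Lemma 3.9.** *Under Assumptions 3.1 and 3.2 there are constants $c_1,C_1$ such that*
$$
\mathcal G=\{c_1h\le T\le C_1h,\ \ c_1nh^2\le M\le C_1nh^2,\ \ T_2>T+c_1h\}
$$
*satisfies $\Pi(\mathcal G^c)\le e^{-cnh^3}$.*

*Proof of Theorem 3.3.* **The barrier.** Take $\mu=\alpha G_0$ and put
$$Q_k(u)=\int\mathbf 1\{t_{k+1}>u\}\prod_{j>k}w_j(t_j)\,\rho_{n-k}(dt_{k+1}\cdots dt_n).$$
By Lemma 3.4, the subprobability density of $T$ on $\mathcal G$ is
$$
p_{\mathcal G}(s)=\frac{\alpha g_0(s)}{Z_\mu}\sum_{c_1nh^2\le k\le C_1nh^2}\frac{W_k(s)}k\,Q_k(s+c_1h),\qquad c_1h\le s\le C_1h.
$$
Its support has length $o(1)$ and its mass tends to one, so the set $\{p_{\mathcal G}\ge1\}$ is nonempty. Choose $v$ in this set within $d/20$ of its supremum. Then $v\asymp h$ and
$$\Pi(T>v+d/20)\to0.\tag{3.6}$$

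Define $p$ on $U=[v-d,v+d]$ by the same formula, with $Q_k(v+d)$ in place of $Q_k(s+c_1h)$. This function lies between $p_{\mathcal G}$ and the density of $T$. Assumption 3.2 and $V(h)=nh^3$ give
$$\log\frac{g_0(s')}{g_0(s)}=-sV'(s)\log\frac{s'}s+O\big(nh(s'-s)^2\big).$$
Together with Lemma 3.6(d), this proves (3.3) for each summand of $p$. The ratio $p(s')/p(s)$ is a weighted average of the ratios of the summands. Jensen's inequality therefore proves (3.3) for $p$, with averaged coefficients.

Apply Lemma 3.7, and let $E=\{T>b\}$. Since $nvd^2+B=o(nh^3)$, (3.4) gives
$$
\Pi(E)\ge e^{-o(nh^3)},\qquad \Pi(T\in I)+\Pi(\mathcal G^c)\le e^{-cB}\Pi(E).\tag{3.7}
$$
On $\mathcal G$ we have $t_{q+1}=T$. Part (i) now follows from (3.6) and Lemma 3.8(b).

**Crossing the barrier.** Let $\theta\sim\Pi$, and let $\theta'$ result from one local step. We claim that
$$P(\theta\in E,\ \theta'\notin E)\le e^{-cB}\Pi(E).\tag{3.8}$$
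By invariance and (3.7), we may restrict attention to $\theta'\in\mathcal G$. In a crossing, at least $c_1nh^2$ coordinates then move from above $b$ to at most $b$.

A step of type 1 cannot do this, since $nh^2\gg n^{1/3}$.

For type 3, condition on $\xi$ and on the unordered pairs $\{\theta_i,\theta_i'\}$. Their orientations are independent fair coin tosses. The crossing thus has probability at most $2^{-c_1nh^2}$, which is negligible by (3.7).

For type 2, the common partition must contain a cluster of size $k\ge c_1nh^2$ whose observations are all at most $b$. Given the partition, the atoms are independent. On $[b,\infty)$ the atom of this cluster has density proportional to $\varphi(s)=s^{-k}g_0(s)$. On $[b,\theta_0]$ we have
$$s(\log\varphi)'(s)\le-k+CV(b)\le-k/2.$$
The substitution $s\mapsto(1+\eta/b)s$ gives
$$
\int_{b+\eta}^{\theta_0}\varphi\le(1+\eta/b)^{1-k/2}\int_b^{\theta_0}\varphi\le e^{-cnh\eta}\int_b^{\theta_0}\varphi.
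$$
Moreover, $\int_{\theta_0}^\infty\varphi\le\theta_0^{-k}\le e^{-k}\int_b^{2b}\varphi$. Both $k$ and $nh\eta=\varepsilon^2h/(d\ell)^2$ are much larger than $B$. By independence of the atoms, every such partition therefore satisfies
$$\Pi(T>b+\eta\mid\text{partition})\le e^{-B}\,\Pi(T>b\mid\text{partition}).$$
The remaining case, $T\in I$, is covered by (3.7). This proves (3.8).

**Conclusion.** A chain started from $\Pi(\cdot\mid E)$ has law at most $\Pi/\Pi(E)$ at every time. By (3.8), it leaves $E$ within $L$ steps with probability at most $Le^{-cB}$.

The law $\Pi(\cdot\mid E)$ is (2.1) with $\mu$ restricted to $(b,\infty)$. By Lemma 3.8(a), the chain visits $E\cap\{Y>y\}$ by time $L$ with probability at most $(L+1)e^{-cB}$. Since $B\gtrsim h/d\ge\ell^8$, both bounds tend to zero if the constant in $L$ is small enough. ∎

**Remark 3.10.** For choice (A), taking $d=n^{-1/3}\log n$ gives a mixing time of at least $\exp(cn^{1/12}/\log n)$. Taking $d=h/(\log n)^8$ gives an error of at least $cn^{-1/4}/(\log n)^8$ throughout every run of polynomial length. It makes no difference whether time is counted in steps or sweeps.

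## 4 Slow convergence under a mixture of Pareto base measures

Fix $a,a_1,a_2>0$. Give the threshold $\tau$ a gamma prior with density $\varpi(\tau)\propto\tau^{a_1-1}e^{-a_2\tau}$. Given $\tau$, use the base measure
$$\mu_\tau(d\theta)=\alpha a\tau^a\theta^{-a-1}\mathbf 1\{\theta\ge\tau\}\,d\theta.$$
This is choice (D) of Jongbloed et al. (2018). Now $\Pi$ denotes the joint posterior of $(\tau,\theta)$, so that $\Pi(\cdot\mid\tau)=\Pi_{\mu_\tau}$. The conditional density of $\tau$ given $\theta$ is proportional to
$$\tau^{a_1+aK-1}e^{-a_2\tau}\mathbf 1\{\tau\le T\}.\tag{4.1}$$

A *threshold sampler* is a sequence of steps, each of which either draws $\tau$ from (4.1), or fixes $\tau$ and leaves $\Pi(\cdot\mid\tau)$ invariant. Steps of the second kind are otherwise arbitrary, so split–merge moves are allowed. The sampler of Jongbloed et al. belongs to this class. So does the *two-block sampler*, which alternates exact draws from $\Pi(\cdot\mid\tau)$ and (4.1).

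**Theorem 4.1.** *Let Assumption 3.1 hold and put $h=n^{-2/9}/\log n$. There is a $c>0$ with the following property. For any deterministic $d$ satisfying (3.1), and $L=\exp(ch/d)$, there are data-dependent $b$ and $y$ such that:*

*(i) $\Pi(\tau\le b,\ Y\ge y+cd)\to1$.*

*(ii) For any threshold sampler started from $\Pi(\cdot\mid\tau>b)$, the probability that $\tau>b$ and $Y\le y$ at all times up to $L$ tends to one.*

*(iii) The two-block sampler satisfies the conclusion of (ii) uniformly over all initial thresholds $\tau_0\ge2n^{-2/9}\log n$.*

For the proof it helps to separate the two roles of the threshold. Let $Z(\beta,s)$ be the constant $Z_\mu$ for
$$\mu(d\theta)=\alpha a\beta^a\theta^{-a-1}\mathbf 1\{\theta\ge s\}\,d\theta.$$
The posterior density of $\tau$ is $p(\tau)\propto\varpi(\tau)Z(\tau,\tau)$. Since $K\ge1$, (4.1) also gives
$$
\Pi(\tau\le u\mid\theta,\ \tau\le u')\le C(u/u')^{aK}\qquad\text{for }u\le u'\le\min(T,1).\tag{4.2}
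$$
The following lemma is proved in Appendix B.

**Lemma 4.2.** *(a) Let $K'$ be the number of atoms above $x_*/2$. For $n^{-3}\le\tau\le x_*/4$ and $n^{-1/3}\ell\le\delta\le n^{-1/10}$,*
$$\Pi(K'<c/\delta\mid\tau)\le e^{-cn\delta^3}.$$

*(b) We have $\Pi(h\le\tau\le h\ell^2)\to1$ and $\Pi(\tau>x_*/4)\le e^{-cn}$. For $s\in[s_n,x_*]$,*
$$p(s)\ge\exp(-Cns^3-Cn^{1/3}\ell^2).$$

*(c) For $s,s'\in[h/2,2h\ell^2]$ with $1/2\le s'/s\le2$, and $k=\lfloor m(s)\rfloor$,*
$$Z(s',s')\ge Z(s',s)\,\frac{W_k(s')}{W_k(s)}\,e^{-C(n|s'-s|^3+\ell^2)}.$$

*Proof of Theorem 4.1.* **The barrier.** Choose $v$ in $\{s\in[h,h\ell^2]:p(s)\ge1\}$ within $d/20$ of the supremum of this set. By Lemma 4.2(b) the set is nonempty, and $\Pi(\tau>v+d/20)\to0$. Jensen's inequality gives
$$
\frac{Z(s',s)}{Z(s,s)}=\mathbb E\big[(s'/s)^{aK}\mid\tau=s\big]\ge(s'/s)^{a\mathbb E[K\mid\tau=s]}.
$$
Combining this with Lemmas 4.2(c) and 3.6(d) proves (3.3). Take $b,I,I'$ from Lemma 3.7 and $y$ from Lemma 3.8. Here $\ell^8\le B\le n^{1/9}$.

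To prove (i), fix $\tau\in[h,v+d/20]$. Apply Lemmas 3.5 and 3.6(b) with
$$J=[v+d/20,v+d/10],\qquad\delta=d/40,\qquad j=q+1,\qquad k\asymp nv^2.$$
They give
$$\Pi(t_{q+1}>v+d/8\mid\tau)\le\exp(C\ell^2-cnv^2d)\to0.$$
Also $t_1\ge h\ge v/\ell^2$. Lemma 3.8(b), applied to $\mu_\tau$, now gives (i).

**The threshold makes small steps.** Let $b\le s\le2v$ and $s+\eta<\tau\le x_*/4$. Draw $\theta$ from $\Pi(\cdot\mid\tau)$, and then $\tau'$ from (4.1). By Lemma 4.2(a) with $\delta=(B/n)^{1/3}$, we have $K\ge c(n/B)^{1/3}$ except with probability $e^{-cB}$. In that case, since $v\le n^{-2/9}\ell$,
$$\frac{K\eta}v\gtrsim\frac{B^{5/3}}{n^{2/3}v^3\ell^2}\ge\frac{B^{5/3}}{\ell^5}\ge B.$$
Hence (4.2) yields
$$P(\tau'\le s\mid\tau)\le e^{-cB}.\tag{4.3}$$

**Part (ii).** Let $E=\{\tau>b\}$. Only an update of $\tau$ can leave $E$. In stationarity, by (4.3), this happens with probability at most
$$\Pi(\tau\in I)+e^{-cB}\Pi(E)+\Pi(\tau>x_*/4).$$
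By (3.4) and Lemma 4.2(b), this is at most $e^{-c'B}\Pi(E)$. Lemma 3.8(a) applies to $\mu_\tau$ for every $\tau>b$. The proof of (ii) finishes as in Theorem 3.3.

**Part (iii).** Under the two-block sampler, the thresholds form a Markov chain with a transition density $\kappa$ satisfying
$$p(s)\kappa(s,u)=p(u)\kappa(u,s).$$
The normalized density (4.1) is at most $Cn/s$ at any $s\le1$, so $\kappa(u,s)\le Cn/s$. Consequently, a chain started at $s\le1$ has density at most
$$\frac{Cn}{s\,p(s)}\,p(\cdot)\tag{4.4}$$
at every later time.

Fix a sufficiently small constant $x_{**}>0$, and consider the first time the chain is in $(0,x_{**}]$. Its position then exceeds $b+r+\eta$ with probability tending to one. If this time is zero, that holds by assumption. Otherwise it follows from (4.2) with $u=2v$ and $u'=x_{**}$.

From this position, (4.4) and Lemma 4.2(b) show that the chain exceeds $x_*/4$ within $L$ steps with probability at most $Le^{-cn}$. While it stays at or below $x_*/4$, (4.3) shows that it jumps downwards over $I'$ or over $I$ with probability at most $2Le^{-cB}$ in total.

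Outside these events, the chain can reach $(0,b]$ only by first visiting $I'$ and later visiting $I$. From any $s\in I'$, (4.4) and (3.4) bound the probability of visiting $I$ within $L$ steps by
$$Ln^C\,\Pi(\tau\in I)/p(s)\le Ln^Ce^{-cB}.$$
Finally, each draw of $\theta$ given $\tau>b$ has $Y>y$ with probability at most $e^{-cB}$. All these bounds tend to zero when the constant in $L$ is small enough. ∎

**Remark 4.3.** The two ends of (3.1) give a mixing time of at least $\exp(cn^{1/9}/\log^2n)$, and an error of at least $cn^{-2/9}/(\log n)^9$ in polynomial time. Part (iii) covers any fixed initial threshold, and also a threshold drawn from the prior. So a better algorithm for the Dirichlet process part of the model cannot remove the problem while $\tau$ is updated by (4.1).

## 5 Discussion

Both priors suppress a spike at zero by keeping the atoms away from the origin. This makes the first jump of the density large, and a large jump is pinned by fluctuations of the empirical distribution function. Up to logarithms, the exponent in our mixing bound is $hn^{1/3}$, the location of the smallest atom in units of the cube root scale.

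The results are asymptotic, and the powers $n^{1/12}$ and $n^{1/9}$ grow slowly. They do not show that a particular published simulation was inaccurate. They do show that a polynomial number of iterations is no general justification for treating the output as a posterior sample at zero.

Several questions remain. We have not proved matching upper bounds. Apart from the two-block sampler, we prove trapping from a specified initial distribution, and not from every common initialization. Densities with $f_0'(0)=0$, such as the half-normal, are not covered, and neither are fixed base densities that vanish only polynomially at zero. Finally, the barriers have width of order $1/(nd^2)$. This suggests using moves that shift the smallest atom, the threshold and the allocations jointly over larger distances. Our lower bounds do not apply to such moves.

## Appendix A Proofs of Lemmas 3.4–3.6

*Proof of Lemma 3.4.* The urn measure in (2.1) gives weight $\prod_i(k_i-1)!\,\mu(du_i)$ to a partition with cluster sizes $k_i$ and atoms $u_i$. Each such configuration arises from $\prod_ik_i!$ permutations of its ordered version. Hence the urn measure is the sum of the images of $\rho_n$ under all permutations.

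Choosing $\pi(1),\pi(2),\dots$ in turn shows that exactly $\prod_j(N(t_j)-j+1)_+$ permutations $\pi$ satisfy $x_{\pi(j)}\le t_j$ for all $j$. ∎

The same argument shows that $\rho_k$ has total mass $\binom{k+|\mu|-1}k$, where $|\mu|$ is the mass of $\mu$. This is at most $n^C$ for $k\le2n$.

*Proof of Lemma 3.5.* We first show that
$$
\text{deleting $l\le n$ consecutive coordinates at given positions maps $\rho_{k+l}$ to a measure at most $n^C\rho_k$.}\tag{A.1}
$$
Some deleted coordinates are tied to the left neighbour of the block and some to the right neighbour. The other $l_0$ form clusters of their own. Ties only reduce the factors $1/k_i$, and the separate clusters contribute at most the mass of $\rho_{l_0}$. There are at most $(l+1)^2$ ways to make this division, which proves (A.1). If the deleted block contains the first cluster and its atom is at most $s$, integrating that atom gives the additional factor $\mu(0,s]$.

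Next, as $\mu$ is atomless, inserting $l\ge1$ copies of $z$ at given positions, where this preserves the order, maps $\rho_k\otimes\mu$ to a measure at most $l\rho_{k+l}$. Sum over the possible blocks. The image under $(t,z)\mapsto t^z$ of $\rho_n\otimes\mu$, restricted to the admissible pairs, is at most $n^C\rho_n$ restricted to $\mathcal A'$. Integrating $w$ finishes the proof. ∎

*Proof of Lemma 3.6.* Put $R(s,u)=N(u)-N(s)-nf_0(s)(u-s)$. Whenever $w_j(s)$ and $w_j(u)$ are positive, direct substitution gives
$$
u\{w_j(u)-w_j(s)\}=R(s,u)+\frac{(j-m(s))(u-s)}s.\tag{A.2}
$$
With $\delta=|u-s|$, Assumption 3.1 and (3.2) give
$$
R(s,u)\le-cn\min(\delta^2,\delta)+C(\sqrt{n\delta\ell}+\ell).\tag{A.3}
$$
In particular, $R(s,u)\le0$ unless $\delta\lesssim(\ell/n)^{1/3}$, in which case $u\asymp s$.

*(a) and (b).* Suppose that $w_j(u)>0$ and $(j-m(s))(u-s)\le0$. Then $j\le N(s)$ and $0<w_j(s)\le Cn$. Write $k_j=|j-m(s)|$. Maximizing over $\delta$ in (A.3) gives
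$$R(s,u)-\frac{k_j\delta}{2s}\le\frac{C\ell ns}{1+k_j},$$
and the left side can be positive only if $u\asymp s$. Divide (A.2) by $uw_j(s)$ to obtain
$$
\log\frac{w_j(u)}{w_j(s)}\le\frac{C\ell ns}{(1+k_j)(N(s)-j+1)}-c\,\frac{k_j|u-s|}{nsu}.\tag{A.4}
$$
Since $m(s)\le N(s)/2$, the positive terms sum over $j\le N(s)$ to $O(\ell^2)$. This proves (a).

For (b), replace $t_i$ by $t_i\wedge s$ when $i\le m(s)$, and by $t_i\vee s$ when $i>m(s)$. This preserves the order and changes a single block. Every index $i$ between $j$ and $m(s)$ has $|t_i-s|/t_i\ge\delta/(2s)$, and the $k_i$ of these indices sum to at least $k^2/2$. Now sum (A.4).

*(c).* By (a), the indices $j>m(s)$ cost at most $C\ell^2$. For $j\le m(s)$ we have $w_j(s)\ge nf_0(s)$. We always have $w_j(u)\le n^3$. For $j\ge C\ell$, (3.2) gives
$$
w_j(u)\le nf_0(0)+\sup_{u'>0}\Big(C\sqrt{n\ell/u'}-\frac j{2u'}\Big)\le nf_0(0)+\frac{Cn\ell}j.
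$$
The total cost is therefore at most $C\ell^2+C\sum_{j\le m(s)}(s+\ell/j)\lesssim ns^3+\ell^2$.

*(d).* Write $\delta=s'-s$ and $\Delta=D(s')-D(s)$. Then $R(s,s')=\Delta+O(n\delta^2)$. For $j\le k$ we have $|j-m(s)|\lesssim ns^2$ and $N(s)-j+1\asymp ns$. By (A.2),
$$
\frac{w_j(s')}{w_j(s)}-1=\frac{\Delta+(j-m(s))\log(s'/s)}{N(s)-j+1}+O\Big(\frac{\delta^2}s+\frac{|\delta\Delta|}{ns^2}\Big).
$$
This quantity is $O(|\delta|+|\Delta|/(ns))=o(1)$. Taking logarithms and summing gives the expansion, with
$$\sigma=\sum_{j\le k}\frac1{N(s)-j+1}\asymp s$$
and error $O(ns\delta^2+|\delta\Delta|+\Delta^2/n)$. By (3.2), $|\delta\Delta|+\Delta^2/n\lesssim n|\delta|^3+\ell$. ∎

## Appendix B Location of the smallest atom and of the threshold

*Proof of Lemma 3.9.* Let $\kappa$ be a large constant and $J=[\kappa h,2\kappa h]$. As $V$ is decreasing, $\mu(J)\ge n^{-C}e^{-nh^3}$. Apply Lemma 3.6(b) at $z\in J$, with $\delta=z/2$ and $k\asymp\kappa^2nh^2$. The logarithmic gain is at least $c\kappa^3nh^3-C\ell^2$, where $c$ does not depend on $\kappa$. By Lemma 3.5, outside an event of probability $2e^{-nh^3}$,
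$$
t_j\le3\kappa h\ \text{ for }j\le c\kappa^2nh^2,\qquad t_j>\kappa h/2\ \text{ for }j\ge C\kappa^2nh^2.
$$
Using three increasing values of $\kappa$ gives, in turn, $T\lesssim h$, $M\lesssim nh^2$ and $T_2\lesssim h$.

On $\{T\le\epsilon h\}$, replace $t$ by $t\vee z$ with $z\in[h,2h]$. Lemma 3.6(c) and the last assertion of Lemma 3.5 give
$$\Pi(T\le\epsilon h)\le\exp\{Cnh^3-V(\epsilon h)\}.$$
Since $V(\epsilon h)\ge\epsilon^{-c}nh^3$, this is at most $e^{-nh^3}$ for a small fixed $\epsilon$.

Restrict to the event on which all these bounds hold, and merge the first cluster into the second. Integrating out $T$ and summing over $M$ shows that the image of $\rho_n$ is at most
$$n^2\mu(0,Ch]\,\rho_n\le e^{-cnh^3}\rho_n.$$
By (A.2) and (A.3), the loss in $\log w$ is
$$
\log\frac{W_M(T)}{W_M(T_2)}\le CM\big(T_2-T+\sqrt{\ell/(nh)}\big)\le CM(T_2-T)+o(nh^3).
$$
Hence $M(T_2-T)\ge c'nh^3$ outside a further event of probability $e^{-c'nh^3}$. Together with the upper bounds, this gives $M\gtrsim nh^2$ and $T_2-T\gtrsim h$. ∎

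*Proof of Lemma 4.2. (a).* Suppose that $[u,u+5\delta]\subset(x_*/2,x_*]$ contains no atom, and let $j$ be the number of coordinates below $u$. Put $J_1=[u+\delta,u+2\delta]$ and $J_2=[u+3\delta,u+4\delta]$. By Assumption 3.1 and (3.2),
$$\inf_{J_2}m-\sup_{J_1}m\gtrsim n\delta.$$
So either $j\ge m(z)+cn\delta$ throughout $J_1$, or $j+1\le m(z)-cn\delta$ throughout $J_2$. In either case Lemma 3.6(b) gives a logarithmic gain of at least $cn\delta^3-C\ell^2$.

Since $\mu_\tau(J_i)\ge n^{-C}$ and $n\delta^3\ge\ell^3$, Lemma 3.5 bounds the probability of the empty interval by $e^{-cn\delta^3}$. A union bound over $c/\delta$ disjoint intervals proves (a).

*(b).* Let $\hat t_j$ be an observation that maximizes $w_j$. Put $w_j^*=w_j(\hat t_j)$ and $w^*=\prod_jw_j^*$. We claim that
$$
Z(s,s)\le w^*\exp\{-cn\min(s,x_*)^3+C\ell^2\},\qquad s\ge2s_n,\tag{B.1}
$$
$$
Z(s,s)\ge w^*\exp\{-Cns^3-Cn^{1/3}\ell^2\},\qquad s_n\le s\le x_*.\tag{B.2}
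$$
The first bound follows from Lemma 3.6(b) at the point $\min(s,x_*)/2$, with $j=1$, because $\rho_n$ has mass at most $n^C$.

For the second, comparing the optimality inequalities for two indices shows that $\hat t_j$ is nondecreasing. Also $w_j^*$ is decreasing, and both sequences lie in $[n^{-2},n^3]$. Split the indices into runs on which $\lfloor n^{1/3}\log\hat t_j\rfloor$ and $\lfloor n^{1/3}\log w_j^*\rfloor$ are constant. There are $O(n^{1/3}\ell)$ runs. If $j$ belongs to the run starting at $i$, then $w_i^*\ge w_j^*+(j-i)/\hat t_j$. Consequently,
$$
w_j^*-w_j(\hat t_i)\le(j-i)\Big(\frac1{\hat t_i}-\frac1{\hat t_j}\Big)\le(w_i^*-w_j^*)\Big(\frac{\hat t_j}{\hat t_i}-1\Big)\lesssim n^{-2/3}w_j^*.
$$
Replace each run by its first value, and then take the maximum with $s$. By Lemma 3.6(c), this loses $O(n^{1/3}+ns^3)$ in $\log w$.

Let the $i$th distinct value $u_i$ now vary between $u_i(1+(i-1)/n^2)$ and $u_i(1+i/n^2)$. The order is preserved and $w$ decreases by at most a factor $e$. Each cluster contributes at least $n^{-C}$ to $\rho_n$. This proves (B.2).

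The normalizing constant of $p$ therefore lies between $w^*e^{-Cn^{1/3}\ell^2}$ and $n^Cw^*$. All assertions of (b) follow, except that $\Pi(\tau<h)\to0$.

For this, (4.2) and $T\ge n^{-2}$ give $\Pi(\tau<n^{-3})\to0$. Let $n^{-3}\le\tau\le h$. By (a), we have $K'\ge k_0=cn^{1/3}/\ell$ with conditional probability at least $1/2$. Replace $t$ by $t\vee z$, with $z\in[3h,4h]$. Lemmas 3.5 and 3.6(c) give
$$\Pi(t_1\ge3h,\ K\ge k_0\mid\tau)\ge e^{-C(nh^3+\ell^2)}.$$
Changing the threshold to any $\tau'\in[2h,3h]$ multiplies the weight of these configurations by at least $2^{ak_0}$. Since $nh^3=n^{1/3}/\ell^3=o(k_0)$, we get
$$Z(\tau,\tau)\le e^{-ck_0}Z(\tau',\tau').$$
Integrating against $\varpi$ completes the proof of (b).

*(c).* Apply Lemma 3.5 to the measure defining $Z(s',s\wedge s')$, with
$$\mathcal A=\{t_1\ge s\},\qquad\mathcal A'=\{t_1\ge s'\},\qquad J=[s',s'(1+1/n)].$$
Replace by $z$ the first $k$ coordinates, together with all coordinates smaller than $z$. Lemma 3.6(a) gives $\prod_{j\le k}w_j(t_j)\le e^{C\ell^2}W_k(s)$, and $W_k(z)\ge e^{-1}W_k(s')$.

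Further coordinates change only when $\delta=z-s>0$. Those with $j\ge m(z)$ cost at most $C\ell^2$, again by Lemma 3.6(a). Put $A=\sqrt{n\delta\ell}+\ell$. The others have $m(s)<j<m(z)$, and there are $O(ns\delta+A)$ of them. By (A.2) and (A.3), each costs $O((A+n\delta^2)/(ns))$. Their total cost is
$$O\Big(\frac{(ns\delta+A)(A+n\delta^2)}{ns}\Big)=O(n\delta^3+\ell).$$
As $\delta\le|s'-s|+s'/n$, this proves (c). ∎

## Appendix C The draw at zero

*Proof of Lemma 3.8.* Let $\bar f(s)=F_0(s)/s$ and $v'=v+d/8$. The function $\bar f$ is nonincreasing, and $-\bar f'\asymp1$ near zero. Hence $\bar f(v')-\bar f(b)\ge4\gamma d$ for a constant $\gamma>0$. Put $y=\bar f(b)+\gamma d$. From (3.2), $nd^3\ge\ell^3$ and $v\ge d\ell^3$, we obtain
$$
\sup_{s\ge b}\frac{N(s)+q}s\le n\{\bar f(b)+o(d)\},\qquad\inf_{v/\ell^2\le s\le v'}w_q(s)\ge n\{\bar f(v')-o(d)\}.\tag{C.1}
$$

*(a).* Add $q$ observations at $b$, and call the new normalizing constant $Z^+$. Integrating each additional variable in (2.1) gives a factor of at least $nY$. Thus
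$$Z^+\ge Z_\mu\,\mathbb E_\mu(nY)^q.$$
In the ordered representation of $Z^+$, the first $q$ weights are bounded by the supremum in (C.1), and the others are $w_1,\dots,w_n$. Deleting the first $q$ coordinates and using (A.1) yields
$$\mathbb E_\mu Y^q\le n^C\{\bar f(b)+o(d)\}^q.$$
By Markov's inequality, $\Pi_\mu(Y>y)\le n^Ce^{-cdq}\le e^{-c'B}$.

*(b).* Let $\mu_1=\int\theta^{-1}d\mu=o(nd)$ and $\mathcal E=\{t_1\ge v/\ell^2,\ t_{q+1}\le v'\}$. On $\mathcal E$, the minimum of $\theta_{q+1},\dots,\theta_n$ lies in $[v/\ell^2,v']$.

The urn measure is exchangeable, so we may draw $\theta_1,\dots,\theta_q$ last. Let $S_i$ be the sum of $1/\theta_k$ over the variables drawn before $\theta_i$. Then
$$(nY+\mu_1)^{-q}\le\prod_{i\le q}(S_i+\mu_1)^{-1},$$
and integrating out $\theta_i$ contributes at most $S_i+\mu_1$. By Lemma 3.4 for the remaining observations,
$$
\mathbb E_\mu\big[(nY+\mu_1)^{-q};\mathcal E\big]\le\frac1{Z_\mu}\int\mathbf 1\{v/\ell^2\le t_1\le v'\}\prod_{j=1}^{n-q}w_{j+q}(t_j)\,\rho_{n-q}(dt).
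$$
Prepend $q$ copies of $t_1$. This map is injective and reduces the $\rho$-weight by at most a factor $n$. It multiplies the product of weights by $W_q(t_1)\ge w_q(t_1)^q$. By (C.1), the right side is therefore at most
$$n\big[n\{\bar f(v')-o(d)\}\big]^{-q}.$$
Since $y+\gamma d\le\bar f(v')-2\gamma d$, Markov's inequality gives
$$\Pi_\mu(Y<y+\gamma d,\ \mathcal E)\le ne^{-cdq}\le e^{-c'B}.\qquad∎$$
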